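\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ron}{r_{\rm on}}
\newcommand{\roff}{r_{\rm off}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Causality in Status Updating with Energy Harvesting Sensors and Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates that travel from a sensor to a destination, directly or over a line of relays, are considered. Every node harvests integer amounts of energy into a finite battery and spends one unit per transmission. Links are error-free and instantaneous, and scheduling is centralized. The {\it age of information} achievable {\it online} is compared with that achievable {\it offline,} when all energy arrivals are known in advance. Let $B$ be the smallest battery size. It is shown that under compound Poisson arrivals, with any distribution of recharge sizes and any correlation across nodes, an explicit online policy has a long term average age of at most $2(1+1/B)$ times the offline optimum, for any number of hops. For arbitrary arrivals no ratio independent of $B$ exists, and the guarantee that replaces it is identified. For every positive, continuous, nondecreasing penalty $\Phi$ with integrable reciprocal, an online policy keeps the average age below $(1+1/B)\cdot\frac12\int_0^\infty dy/\Phi(y)$ times the average $\Phi$-penalty of every offline schedule. In particular, a known bound $\sigma$ on the offline root-mean-square age yields an online average age of at most $(1+1/B)\pi\sigma/2$. The constants $2$, $\frac12\int dy/\Phi$ and $\pi/2$ are best possible as $B\to\infty$, and the worst case is a single sensor with {\it full} battery recharges.
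\end{abstract}

\section{Introduction}

An energy harvesting sensor must decide when to spend its stored energy without knowing when more will arrive. We ask how much freshness is lost for this reason, measuring freshness by the {\it age of information} \cite{kaul}. We bound this loss for a sensor followed by any number of harvesting relays, all with finite batteries, and show that the bounds cannot be improved uniformly over battery sizes.

Energy management has been studied in an offline setting, where the arrivals are known beforehand, e.g., \cite{yang-ulukus, tutuncuoglu}, and in an online setting, where they are revealed over time. Exact online solutions are rarely available, which has motivated approximation results. For a single transmitter with independent and identically distributed (i.i.d.) harvests, fixed fraction policies are within constant gaps of the optimal throughput \cite{shaviv}, and this approach extends to general concave utilities \cite{arafa-general}.

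Age minimization under energy harvesting begins with \cite{yates, bacinoglu15}, and \cite{bacinoglu15} solves an offline single-hop problem. Online policies under Poisson arrivals are found in \cite{wu} for unit and infinite batteries. Reference \cite{arafa-rbr} treats recharges that fill the battery. Reference \cite{arafa-ibr}, which is our starting point, treats incremental recharges and solves the case of a two-unit battery. It observes that full recharges give a larger age than incremental ones of the same mean rate, and it closes by asking for policies with constant gap guarantees. Optimal threshold policies for a single sensor with any battery size were then obtained in \cite{arafa-jour} for both recharge models, and in \cite{bacinoglu19} for incremental recharges and nonlinear penalties. A two-hop network with infinite batteries is solved in \cite{arafa-2hop}, offline and online. A competitive analysis for a single source with time-varying valuations of the age appears in \cite{lin}. We know of no earlier bound on the online age in terms of the offline age that is uniform over recharge distributions, battery sizes and the number of hops.

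In this work, we prove two such bounds. We assume instantaneous error-free links, as in \cite{arafa-ibr}, and a controller that sees the arrivals at all nodes, as in \cite{arafa-2hop}. Let $B$ be the smallest battery size.
\begin{itemize}
\item Under compound Poisson arrivals, the optimal online average age is at most $2(1+1/B)$ times the optimal offline one (Theorem~\ref{thm_poisson}). Recharge sizes may have any joint distribution across the nodes. The policy is explicit and requires no dynamic program over the joint battery state.
\item Under arbitrary arrivals, the online average age is at most $(1+1/B)\cdot\frac12\int_0^\infty dy/\Phi(y)$ times the offline average of $\Phi(\text{age})$, for every positive, continuous, nondecreasing $\Phi$ for which the integral is finite (Theorem~\ref{thm_arb}). This holds on every sample path and at every horizon.
\item Both constants are attained in the limit $B\to\infty$ by a single sensor with full recharges. If the integral diverges, no constant works for all $B$ (Theorem~\ref{thm_tight} and Corollary~\ref{cor_tight}).
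\end{itemize}
The upper bounds extend to all moments of the online age. The factor $1+1/B$ disappears if each online battery is given one extra unit.

These results are prophet inequalities in the sense of \cite{hill-kertz}. The constant $2$ also arises in the one-shot problem of selecting a small value from i.i.d. samples with monotone hazard rate \cite{livanos}, which our extremal example resembles. Our policy averages a family of virtual constant-rate policies. Averaging solutions that are each optimal for one threshold objective is a technique of simultaneous optimization \cite{goel}, and threshold objectives are used in \cite{lifshits} to find the slope distribution of a taut string. The main new step is an inequality for the stall probability of a system of coupled batteries (Lemma~\ref{lem_ifra}). We prove it by running one system forward and another backward in time, in the spirit of the duality in \cite{siegmund}.

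\section{System Model and Problem Formulation}

There are $n\geq1$ nodes in a line. Node $1$ is the sensor, nodes $2,\dots,n$ are relays, and node $n$ transmits to the destination. Node $i$ has a battery of integer size $B_i\geq1$. We write
\begin{align}
B\triangleq\min_iB_i,\qquad \beta\triangleq1+1/B.
\end{align}
Energy arrives at times $0<t_1<t_2<\dots$, with finitely many arrivals in each bounded interval. The $k$th arrival is a vector $J_k$ of $n$ nonnegative integers, one for each node. Let $A_i(s,t]$ be the energy that arrives at node $i$ during $(s,t]$. Arriving energy is first stored, with any excess over $B_i$ lost, and can be used immediately afterwards. All batteries are full at time $0$.

A transmission costs one unit, takes no time and is always received. The sensor transmits fresh measurements. A relay may forward a packet at once or hold it and forward it later. The age $a(t)$ is $t$ minus the time stamp of the freshest packet at the destination. Initially all nodes hold a packet with time stamp $0$, so $a(0)=0$.

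Let $N_i[s,t]$ count the transmissions of node $i$ in $[s,t]$. A schedule is {\it feasible} if no node transmits with an empty battery. This is equivalent to
\begin{align}\label{eq_feas}
N_i[s,t]\leq B_i+A_i(s,t],\qquad 0\leq s\leq t,\quad 1\leq i\leq n.
\end{align}
Indeed, (\ref{eq_feas}) is clearly necessary. It is sufficient because the battery level after the transmissions at $t$ equals $B_i+A_i(s,t]-N_i[s,t]$, where $s$ is the latest overflow instant, or $0$ if there has been none.

An {\it offline} policy assigns a feasible schedule to each arrival sequence. It is {\it online} if, for every $t$, the transmissions in $[0,t]$ depend only on the arrivals in $[0,t]$. Both kinds may use independent randomization. For random arrivals, define
\begin{align}
\ron\triangleq\inf_{\rm online}\ \limsup_{T\to\infty}\frac1T\E\int_0^Ta(t)\,dt,
\end{align}
and define $\roff$ in the same way over offline policies. The ratio $\ron/\roff\geq1$ is the {\it price of causality.}

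The arrivals are {\it compound Poisson} if $\{t_k\}$ is a Poisson process of rate $\lambda$ and the vectors $J_k$ are i.i.d. and independent of $\{t_k\}$. The coordinates of $J_k$ may be dependent and may be zero, so independent Poisson harvesting at the nodes is included. For $n=1$, the choice $J_k=1$ is the incremental model of \cite{arafa-ibr}, and $J_k=B$ is the full recharge model of \cite{arafa-rbr}.\footnote{Those works start with an empty battery. This does not affect our bound on the long term average under compound Poisson arrivals: the online controller can wait until all batteries are full, which adds a finite expected area under the age curve when $\roff<\infty$.}

\section{Policy Structure: Mixtures of Constant-Rate Policies}

In this section, the arrival sequence is arbitrary. We introduce a family of virtual fluid systems. Each one limits what an offline schedule can do, and their average drives our online policy.

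\subsection{Dams and an Offline Lower Bound}

Let $K_i\triangleq B_i+1$, $K\triangleq(K_1,\dots,K_n)$ and $\mathcal{X}\triangleq\prod_i[0,K_i]$. A rate function $v\geq0$ is {\it admissible} if
\begin{align}\label{eq_adm}
\int_s^tv(\tau)\,d\tau\leq K_i+A_i(s,t],\qquad 0\leq s\leq t,\quad 1\leq i\leq n.
\end{align}
For $x\in\mathcal{X}$, it is {\it $x$-admissible} if in addition $\int_0^tv\leq x_i+A_i(0,t]$ for all $t$ and $i$. For $x=K$ the two notions agree.

\begin{definition}[Dam]
For $y>0$, the $y$-dam is the following process $X(t)\in\mathcal{X}$. It is {\it running} when all its coordinates are positive, and then all of them decrease at rate $1/y$. Otherwise it is {\it stalled} and stays constant. At an arrival $J$, the state $X$ jumps to the coordinatewise minimum of $X+J$ and $K$. We write $I_y(t)$ for the indicator that the dam is stalled. Unless stated otherwise, $X(0)=K$.
\end{definition}

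The first lemma says that a dam uses as much energy as its rate limit allows. The proof is in Appendix~\ref{app_greedy}.

\begin{lemma}\label{lem_greedy}
Start the $y$-dam from $x\in\mathcal{X}$. Its rate $(1-I_y)/y$ is $x$-admissible, and every $x$-admissible $v\leq1/y$ satisfies $\int_0^Tv\leq\int_0^T(1-I_y)/y$ for all $T$.
\end{lemma}

Below, $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{lem_converse}
For every feasible schedule, every $y>0$ and every $T$,
\begin{align}
\int_0^TI_y(t)\,dt\leq\big|\{t\leq T:a(t)>y\}\big|.
\end{align}
\end{lemma}

\begin{Proof}
Fix a node $i$ and an interval $(s,t]$. Suppose that $\tau\in(s+y,t]$ and $a(\tau)\leq y$. The freshest packet at time $\tau$ has a time stamp of at least $\tau-y>s$. Node $i$ therefore transmitted it at some time $\tau'\in[\tau-y,\tau]\subset(s,t]$. Hence $\{\tau\in(s,t]:a(\tau)\leq y\}$ is covered by $(s,s+y]$ together with the intervals $[\tau',\tau'+y]$, one for each transmission of node $i$ in $(s,t]$. By (\ref{eq_feas}), its measure is at most $y(K_i+A_i(s,t])$. Thus $v=\ind\{a\leq y\}/y$ is admissible, and Lemma~\ref{lem_greedy} gives the claim.
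\end{Proof}

\subsection{The Online Policy}

A {\it profile} is a bounded, strictly positive, nonincreasing and right-continuous probability density $\psi$ on $[0,\infty)$. Let $\mu$ be the measure on $(0,\infty)$ with $\mu((y,\infty))=\psi(y)$. Then $\int y\,\mu(dy)=\int\psi=1$, so $y\,\mu(dy)$ is a probability measure.

\begin{definition}[$\psi$-Policy]
The controller simulates the dams on the observed arrivals and forms the rate
\begin{align}\label{eq_u}
u(t)\triangleq\int\big(1-I_y(t)\big)\,\mu(dy).
\end{align}
Each time $\int_0^tu$ reaches a positive multiple of $\beta$, the sensor sends an update and all relays forward it at once. The resulting age is denoted $a_\psi(t)$.
\end{definition}

No dam with $y>t$ can have stalled by time $t$, so $u(t)\geq\psi(t)>0$. The update times are therefore well defined, and they depend only on past arrivals.

\begin{lemma}\label{lem_feasible}
The $\psi$-policy is feasible. With $\beta$ replaced by $1$, it is feasible for initially full batteries of sizes $B_i+1$.
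\end{lemma}

\begin{Proof}
The rate $u$ is the average of the admissible rates $(1-I_y)/y$ under $y\,\mu(dy)$, so it satisfies (\ref{eq_adm}). The inequality is strict, because the dams with $y>t-s$ have positive total weight and each uses less than one unit in $[s,t]$. If $m\geq1$ updates fall in $[s,t]$, then
\begin{align}
\beta(m-1)\leq\int_s^tu<K_i+A_i(s,t]\leq\beta\big(B_i+A_i(s,t]\big).
\end{align}
All counts are integers, so $m\leq B_i+A_i(s,t]$, which is (\ref{eq_feas}). With $\beta$ replaced by $1$, the first two inequalities give $m\leq K_i+A_i(s,t]$.
\end{Proof}

Consequently, every upper bound below also holds with $\beta=1$ when each online battery has one extra unit and the offline batteries are unchanged. The next lemma converts stall times into a bound on the whole distribution of the online age.

\begin{lemma}\label{lem_transfer}
Let the arrivals be deterministic or random, and fix $T>0$. Let $Y\geq0$ be a random variable such that
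\begin{align}\label{eq_Y}
\frac1T\E\int_0^TI_y(t)\,dt\leq\Prob(Y\geq y),\qquad y>0.
\end{align}
Then, for all $w>0$ and $p>0$,
\begin{align}
\frac1T\E\big|\{t\leq T:a_\psi(t)>w\}\big|&\leq\E\left(1-\frac{w\,\psi(Y)}{\beta}\right)^+,\label{eq_tail}\\
\frac1T\E\int_0^Ta_\psi(t)^p\,dt&\leq\frac{\beta^p}{p+1}\,\E\big[\psi(Y)^{-p}\big].\label{eq_moment}
\end{align}
\end{lemma}

\begin{Proof}
Put $\theta=\beta/w$. The updates cut $[0,T]$ into intervals, on each of which the age starts from $0$ and $\int u\leq\beta$. On such an interval, of length $\ell$, the age exceeds $w$ for a time
\begin{align}
(\ell-w)^+\leq\left(\int(1-u/\theta)\right)^+\leq\int\left(1-\frac{\min\{u,\theta\}}{\theta}\right).\label{eq_piece}
\end{align}
Let $\mu_\theta$ be the measure with $\mu_\theta((y,\infty))=\min\{\psi(y),\theta\}$. It is dominated by $\mu$ and has mass at most $\theta$. Therefore $\min\{u(t),\theta\}\geq\int(1-I_y(t))\,\mu_\theta(dy)$. By (\ref{eq_Y}),
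\begin{align}
\frac1T\E\int_0^T\min\{u,\theta\}\geq\int\Prob(Y<y)\,\mu_\theta(dy)=\E\min\{\psi(Y),\theta\}.
\end{align}
Summing (\ref{eq_piece}) over the intervals now gives (\ref{eq_tail}). Multiplying (\ref{eq_tail}) by $pw^{p-1}$ and integrating over $w$ gives (\ref{eq_moment}).
\end{Proof}

The continuum of dams can be replaced by a geometric grid. Take the points $0,\delta,\delta(1+\epsilon),\delta(1+\epsilon)^2,\dots$, and replace $\psi$ on each cell by its value at the left endpoint. The resulting function dominates $\psi$ and has integral at most $Z=(1+\epsilon)(1+\delta\psi(0))$. After normalization it is a profile that uses only the grid dams, and the bound (\ref{eq_moment}) grows by a factor of at most $Z^p$.

\section{The Case of Arbitrary Arrivals}

Lemmas~\ref{lem_converse} and~\ref{lem_transfer} together compare the online policy with every offline schedule.

\begin{theorem}\label{thm_arb}
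Let $p>0$, and let $\Phi:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $C\triangleq\int_0^\infty\Phi(y)^{-1/p}dy<\infty$. Take $\psi=\Phi^{-1/p}/C$. For every arrival sequence, every feasible schedule with age $a$, and every $T$,
\begin{align}\label{eq_arb}
\int_0^Ta_\psi(t)^p\,dt\leq\beta^p\,\frac{C^p}{p+1}\int_0^T\Phi(a(t))\,dt.
\end{align}
\end{theorem}

\begin{Proof}
Let $Y$ be the value of $a$ at a uniformly chosen time in $[0,T]$. Lemma~\ref{lem_converse} gives (\ref{eq_Y}). Since $\psi(Y)^{-p}=C^p\Phi(Y)$, the claim is (\ref{eq_moment}).
\end{Proof}

The policy in Theorem~\ref{thm_arb} uses no statistical information about the arrivals. For $p=1$, the constant in (\ref{eq_arb}) is $\frac\beta2\int_0^\infty dy/\Phi(y)$.

\begin{corollary}\label{cor_rms}
Suppose that some offline policy satisfies $\limsup_T\frac1T\E\int_0^Ta^2\leq\sigma^2$, where $\sigma>0$. Then the policy with profile $\psi(y)=2\sigma/(\pi(\sigma^2+y^2))$ has a long term average age of at most $\beta\pi\sigma/2$.
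\end{corollary}

\begin{Proof}
Apply Theorem~\ref{thm_arb} with $p=1$ and $\Phi(y)=\sigma^2+y^2$, for which $C=\pi/(2\sigma)$.
\end{Proof}

The constant $\pi$ enters here as it does in Carlson's inequality \cite{carlson}. We will see that the root-mean-square age cannot be replaced by the mean age for general arrivals. For compound Poisson arrivals it can, as we show next.

\section{The Case of Compound Poisson Arrivals}

\begin{theorem}\label{thm_poisson}
Let the arrivals be compound Poisson, with $\roff<\infty$. For every $p>0$ there is a profile $\psi$, given in (\ref{eq_psi}), such that
\begin{align}\label{eq_poisson}
\left(\frac1T\E\int_0^Ta_\psi(t)^p\,dt\right)^{1/p}\leq(p+1)\,\beta\,\roff,\qquad T>0.
\end{align}
In particular, for any number of hops,
\begin{align}
\roff\leq\ron\leq2\left(1+\frac1B\right)\roff.
\end{align}
\end{theorem}

The proof rests on the shape of the stall probability as a function of $y$.

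\subsection{Stall Probability Analysis}

Under compound Poisson arrivals, each dam is a Markov process. Its basic properties are collected in the next lemma, which is proved in Appendix~\ref{app_stat}. Let $K_{\max}\triangleq\max_iK_i$.

\begin{lemma}\label{lem_stat}
Each $y$-dam has an invariant distribution $\nu_y$. Let $q(y)$ be the $\nu_y$-probability of the stalled states. Starting from $K$,
\begin{align}\label{eq_stat}
q(y)-\frac{yK_{\max}}{T}\leq\frac1T\E\int_0^TI_y(t)\,dt\leq q(y),\qquad T>0.
\end{align}
The function $q$ is positive, nonincreasing and locally Lipschitz on $(0,\infty)$, and $q(0^+)=1$.
\end{lemma}

The key property is that $q$ has an {\it increasing failure rate average.}

\begin{lemma}\label{lem_ifra}
For all $y>0$ and $k\geq1$, we have $q(ky)\leq q(y)^k$.
\end{lemma}

For $n=1$, extra arrivals can only prevent a stall, and the lemma is an inequality of the type known for monotone systems \cite{bem}. For $n\geq2$ this monotonicity fails. Extra energy at one node keeps the dam running, which drains another node and can cause a later stall. We therefore use a different argument.

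\begin{Proof}
We show that, wherever $q$ is differentiable,
\begin{align}\label{eq_ode}
-y\,q'(y)\geq q(y)\log\frac1{q(y)}.
\end{align}
Since $q$ is positive and locally Lipschitz, (\ref{eq_ode}) implies that $-\frac1y\log q(y)$ is nondecreasing, which is the lemma. If $q(y)=1$, then (\ref{eq_ode}) is trivial, so assume $q(y)<1$. Fix $0<z<y$ and put $\rho=z/y$.

{\it Step 1: Two dams in opposite directions.} On the time interval $[0,1]$, let $X(t)$ be a $z$-dam with $X(0)\sim\nu_z$. Let $\hat X(t)$ be a $y$-dam that starts from $\hat X(1)\sim\nu_y$ and runs backward in time, meeting the same arrivals in reverse order. The two initial states and the arrivals are independent. The reversed arrival process has the same law as the original one. Moreover, $X(t)$ uses only arrivals before $t$, and $\hat X(t)$ only arrivals after $t$. Hence
\begin{align}\label{eq_product}
\big(X(t),\hat X(t)\big)\sim\nu_z\otimes\nu_y\quad\text{for every fixed }t\in[0,1].
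\end{align}
Let $R(t)$ and $\hat R(t)$ be the indicators that $X(t)$ and $\hat X(t)$ are running. Define
\begin{align}
d(x,\hat x)\triangleq\max_i\,(K_i-x_i-\hat x_i),\qquad D(t)\triangleq d\big(X(t),\hat X(t)\big).
\end{align}
If $x$ or $\hat x$ has a zero coordinate, then $d(x,\hat x)\geq0$. Thus
\begin{align}\label{eq_cover}
D<0\quad\Longrightarrow\quad R=\hat R=1.
\end{align}
The paths considered below are piecewise linear with finitely many pieces. Statements about their derivatives are meant outside a finite set of times. Between arrivals, all coordinates of a dam move together, so
\begin{align}\label{eq_Dprime}
zD'=R-\rho\hat R.
\end{align}

The positive part $D^+$ does not jump at arrivals. To see this, let $J$ arrive at time $t$, and write $x=X(t^-)$ and $\hat x=\hat X(t^+)$. Then
\begin{align}
D(t^-)&=\max_i\max\{K_i-x_i-\hat x_i-J_i,\,-x_i\},\\
D(t^+)&=\max_i\max\{K_i-x_i-\hat x_i-J_i,\,-\hat x_i\},
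\end{align}
and these have the same positive part.

{\it Step 2: An identity.} Let $\kappa\triangleq\Prob(D\geq0)$. We have $(D^+)'=D'\,\ind\{D\geq0\}$, including on pieces where $D$ vanishes, since there $D'=0$. By (\ref{eq_product}), $\E D^+(1)=\E D^+(0)$. Integrating (\ref{eq_Dprime}), taking expectations and using (\ref{eq_cover}), we get
\begin{align}
0=\E\big[(R-\rho\hat R)\ind\{D\geq0\}\big]=\big(\kappa-q(z)\big)-\rho\big(\kappa-q(y)\big).
\end{align}
Equivalently,
\begin{align}\label{eq_identity}
\kappa-q(y)=\frac{q(z)-q(y)}{1-\rho}.
\end{align}

{\it Step 3: Truncation at a conditional quantile.} Let $\nu^+$ be the restriction of $\nu_y$ to the running states. It has mass $1-q(y)$. Fix $\alpha\in(0,1-q(y))$ and define
\begin{align}
h(x)\triangleq\min\big\{s\in\mathbb{R}:\ \nu^+\{\hat x:d(x,\hat x)\leq s\}\geq\alpha\big\},\qquad H(t)\triangleq h(X(t)).
\end{align}
Three properties of $h$ follow from those of $d$. It is nonincreasing in each coordinate. Subtracting a constant from all coordinates of $x$ increases $h(x)$ by that constant. Finally, $h(x)\geq0$ whenever $x$ is stalled. Consequently, $H$ can only jump downward, $zH'=R$, and $R=0$ implies $H\geq0$.

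Consider $M\triangleq\min\{H^+,D^+\}$. By Step 1, it too can only jump downward. Between arrivals,
\begin{align}\label{eq_Mprime}
zM'\leq\ind\{H\geq0\}\big(R-\rho\hat R\,\ind\{D\leq H\}\big).
\end{align}
To check (\ref{eq_Mprime}), consider three cases. If $H<0$, both sides are zero. If $H\geq0$ and $D\geq0$, then $M=\min\{H,D\}$ and equality holds by (\ref{eq_Dprime}). If $H\geq0>D$, the left side is zero, while the right side is $1-\rho>0$ by (\ref{eq_cover}).

By (\ref{eq_product}), $\E M(1)=\E M(0)$. Since $M(1)-M(0)\leq\int_0^1M'$, the right side of (\ref{eq_Mprime}) has nonnegative expectation. Let $b\triangleq\Prob(H\geq0)$. Then $\E[\ind\{H\geq0\}R]=b-q(z)$. By the independence in (\ref{eq_product}) and the definition of $h$,
\begin{align}
\E\big[\hat R\,\ind\{D\leq H\}\,\big|\,X\big]\geq\alpha.
\end{align}
Therefore $0\leq b-q(z)-\rho\alpha b$, that is,
\begin{align}\label{eq_b}
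\Prob(H\geq0)\geq\frac{q(z)}{1-\rho\alpha}.
\end{align}

{\it Step 4: Integration over the quantile.} Let $W\triangleq\Prob(D<0\,|\,X)$. By (\ref{eq_cover}), $W=\nu^+\{\hat x:d(X,\hat x)<0\}\leq1-q(y)$. If $H\geq0$, then $\nu^+\{\hat x:d(X,\hat x)\leq s\}<\alpha$ for all $s<0$, and so $W\leq\alpha$. Hence (\ref{eq_b}) gives $\Prob(W\leq\alpha)\geq q(z)/(1-\rho\alpha)$ for every $\alpha\in(0,1-q(y))$. Since $\E W=1-\kappa$,
\begin{align}
\kappa-q(y)=\int_0^{1-q(y)}\Prob(W\leq\alpha)\,d\alpha\geq\frac{q(z)}{\rho}\log\frac{1}{1-\rho(1-q(y))}.
\end{align}
Combining this with (\ref{eq_identity}), we obtain
\begin{align}
y\,\frac{q(z)-q(y)}{y-z}\geq\frac{q(z)}{\rho}\log\frac{1}{1-\rho(1-q(y))}.
\end{align}
Letting $z\uparrow y$ proves (\ref{eq_ode}).
\end{Proof}

\subsection{Proof of Theorem~\ref{thm_poisson}}

Let $Q\triangleq\int_0^\infty q(y)\,dy$. Integrating Lemma~\ref{lem_converse} over $y$, and using (\ref{eq_stat}) and Fatou's lemma, gives
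\begin{align}\label{eq_Q}
Q\leq\roff.
\end{align}
In particular $Q$ is finite. With $q(0)=1$, the function $q$ is therefore the continuous survival function of a random variable $Y$. By (\ref{eq_stat}), this $Y$ satisfies (\ref{eq_Y}) for every $T$. Choose
\begin{align}\label{eq_psi}
\psi(y)=\frac{q(y)^{1/(p+1)}}{C},\qquad C=\int_0^\infty q(y)^{1/(p+1)}dy.
\end{align}
By Lemma~\ref{lem_ifra},
\begin{align}
C=(p+1)\int_0^\infty q\big((p+1)y\big)^{1/(p+1)}dy\leq(p+1)Q,
\end{align}
so $\psi$ is a profile. Since $q(Y)$ is uniform on $(0,1)$,
\begin{align}
\E\big[\psi(Y)^{-p}\big]=C^p\int_0^1v^{-p/(p+1)}dv=(p+1)C^p.
\end{align}
Now (\ref{eq_moment}) gives $\frac1T\E\int_0^Ta_\psi^p\leq(\beta C)^p\leq\big((p+1)\beta Q\big)^p$. Together with (\ref{eq_Q}), this proves (\ref{eq_poisson}). \hfill$\blacksquare$

\medskip
The proof shows that $Q\leq\roff\leq\ron\leq2\beta Q$. Thus one function of one variable determines both optimal ages up to a constant. By (\ref{eq_stat}), each value $q(y)$ can be estimated by simulating a single dam.

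\section{Tightness: Full Battery Recharges}

\subsection{A Matching Lower Bound}

Let $f$ be a bounded, nonincreasing and right-continuous probability density on $[0,\infty)$. Let $S_1,S_2,\dots$ be i.i.d. with $\Prob(S>y)=f(y)/f(0)$, so that $\E S=1/f(0)$. Consider a single sensor with a battery of size $B$ that receives $B$ units at the times $t_k=B(S_1+\dots+S_k)$. Put $t_0=0$, and call $[t_{k-1},t_k)$ the $k$th {\it epoch.}

\begin{theorem}\label{thm_tight}
In this system, for every $B$, there is an offline policy whose long term average of $\Phi(a)$ is $\int\Phi f$, for every nondecreasing $\Phi\geq0$ for which this integral is finite. On the other hand, for every $p>0$,
\begin{align}\label{eq_tight}
\liminf_{B\to\infty}\ \inf_{\rm online}\ \liminf_{T\to\infty}\frac1T\E\int_0^Ta(t)^p\,dt\geq\frac1{p+1}\left(\int_0^\infty f(y)^{1/(p+1)}dy\right)^{p+1}.
\end{align}
This remains true if the online battery has one extra unit.
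\end{theorem}

\begin{Proof}
The offline policy updates at the $B$ times $t_{k-1}+jS_k$, $0\leq j<B$, in the $k$th epoch. By the renewal reward theorem \cite{ross}, its average penalty is $\E\big[\int_0^S\Phi\big]/\E S=\int\Phi f$.

Now fix an online policy, a number $\delta>0$ and an integer $L\geq1$. Condition on the randomization and on the history up to the start of an epoch. This determines the updates that the policy would send if no more energy ever arrived. There are at most $B+1$ of them, even with the extra unit. The policy follows this plan until the epoch ends, and the length of the epoch is independent of the plan.

Divide the first $L\delta B$ time units after the start of the epoch into $L$ blocks of length $\delta B$. Suppose the plan cuts block $j$ into $m_j\geq1$ pieces, so that $\sum_jm_j\leq B+1+L$. By convexity, the planned integral of $a^p$ over block $j$ is at least $(\delta B)^{p+1}/((p+1)m_j^p)$. The epoch outlasts block $j$ with probability $f(j\delta)/f(0)$. Thus the conditional expected cost incurred within the epoch during these blocks is at least
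\begin{align}
\frac{(\delta B)^{p+1}}{(p+1)f(0)}\sum_{j=1}^L\frac{f(j\delta)}{m_j^p}\geq\frac{B^{p+1}}{(p+1)f(0)(B+1+L)^p}\left(\sum_{j=1}^L\delta f(j\delta)^{1/(p+1)}\right)^{p+1},
\end{align}
where we used H\"older's inequality.

Sum this bound over the epochs that start by time $T-L\delta B$. Whether an epoch is one of these is known when it starts. By the elementary renewal theorem, their expected number is $(1+o(1))Tf(0)/B$. Hence
\begin{align}
\liminf_{T\to\infty}\frac1T\E\int_0^Ta^p\geq\frac1{p+1}\left(\frac{B}{B+1+L}\right)^p\left(\sum_{j=1}^L\delta f(j\delta)^{1/(p+1)}\right)^{p+1}.
\end{align}
Let $B\to\infty$, then $L\to\infty$, and then $\delta\to0$.
\end{Proof}

\begin{corollary}\label{cor_tight}
The following statements hold already for $n=1$, and for randomized online policies that know the arrival statistics.
\begin{enumerate}
\item The constant $p+1$ in Theorem~\ref{thm_poisson} cannot be replaced by a smaller one that is valid for all $B$. In particular, the supremum of $\ron/\roff$ over compound Poisson systems with smallest battery $B$ tends to $2$ as $B\to\infty$.
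\item The same is true of the constant $C^p/(p+1)$ in Theorem~\ref{thm_arb}, for every $\Phi$ and $p$, even for expected long term averages. If $C=\infty$, no finite constant is valid for all $B$.
\item The same is true of the constant $\pi/2$ in Corollary~\ref{cor_rms}.
\end{enumerate}
\end{corollary}

\begin{Proof}
For the first statement, take $f(y)=e^{-y}$. The arrivals are then compound Poisson, $\roff\leq1$, and the right side of (\ref{eq_tight}) is $(p+1)^p$.

For the second, take $f=\Phi^{-(p+1)/p}/Z$ on $[0,y_0)$ and $f=0$ elsewhere, where $Z$ is the normalizing constant. Let $C_0=\int_0^{y_0}\Phi^{-1/p}$. The offline average penalty is $C_0/Z$, while the right side of (\ref{eq_tight}) is $C_0^{p+1}/((p+1)Z)$. Their ratio is $C_0^p/(p+1)$, and $C_0\to C$ as $y_0\to\infty$.

For the third, take $p=1$ and $f(y)=4/(\pi(1+y^2)^2)$. Then $\int y^2f=1$ and $\frac12(\int\sqrt f)^2=\pi/2$.
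\end{Proof}

Taking $p=1$ and $\Phi(y)=1+y$ in the second statement shows that $\ron/\roff$ is unbounded over renewal arrivals and battery sizes. Some assumption on the arrival times is therefore necessary in Theorem~\ref{thm_poisson}.

\subsection{Comparison to Known Results}

Consider a single sensor with full Poisson recharges and a mean energy rate of one unit per unit time. Its optimal online age is $0.9012$ for $B=1$ \cite{wu} and $1.18$ for $B=2$, against $0.72$ for incremental recharges with $B=2$ \cite{arafa-ibr}. Theorems~\ref{thm_poisson} and~\ref{thm_tight} show that the full recharge value tends to $2$ as $B\to\infty$, while the offline value stays at most $1$. The disadvantage of full recharges seen in \cite{arafa-ibr} is thus extremal: in this limit, no other recharge distribution and no line of relays has a larger price of causality.

For a single sensor with unit or full Poisson recharges, the exact policies of \cite{arafa-jour, bacinoglu19} remain preferable to ours. Theorem~\ref{thm_poisson} gives a constant multiplicative gap across all recharge distributions and all lines of relays.

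Such a gap cannot be obtained by comparing with a bound based only on mean harvesting rates, as is done for throughput in \cite{shaviv}. Let $n$ nodes with batteries of a fixed size $B$ harvest independent unit-rate Poisson processes. The mean-rate bound on the age is $1/2$ for every $n$. However, as $n\to\infty$, any given window of length $\ell$ contains no arrival at some node with probability tending to one. That node transmits at most $B$ times in the window, so the average age there is at least $\ell/(2(B+1))$. Hence $\roff\to\infty$, and Theorem~\ref{thm_poisson} shows that $\ron$ grows at the same order.

\section{Conclusion and Future Directions}

We have bounded the price of causality for centralized status updating over a line of energy harvesting nodes with instantaneous error-free links. Under compound Poisson arrivals it is at most $2(1+1/B)$, whatever the recharge distribution and the number of hops. Under arbitrary arrivals, an offline penalty $\Phi$ controls the online average age uniformly in the battery size exactly when $1/\Phi$ is integrable. The best constant is then half of that integral, up to the factor $1+1/B$. Mixtures of constant-rate policies achieve both bounds, and a single sensor with full recharges shows that both are tight as $B\to\infty$.

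We have not determined the worst ratio for a fixed $B$. In particular, we do not know whether the factor $1+1/B$ can be removed from Theorem~\ref{thm_poisson} without the extra battery unit. Decentralized control, erasures and networks with a choice of routes are also left open. With a choice of routes, the greedy property in Lemma~\ref{lem_greedy} is no longer available.

\appendix

\subsection{Proof of Lemma~\ref{lem_greedy}}\label{app_greedy}

Let $U(t)=\int_0^t(1-I_y)/y$. The dam levels satisfy
\begin{align}\label{eq_level}
X_i(t)=\min\Big\{x_i+A_i(0,t]-U(t),\ \min_{0\leq s\leq t}\big(K_i+A_i(s,t]-U(t)+U(s)\big)\Big\}.
\end{align}
Indeed, every term is an upper bound on $X_i(t)$. Equality holds for the latest instant $s$ at which coordinate $i$ overflowed, or for the first term if it never did. Since $X_i(t)\geq0$, the rate of the dam is $x$-admissible.

Let $V(t)=\int_0^tv$, and suppose that $V(T)>U(T)$. Let $t>0$ be the first time at which $V-U$ attains its maximum over $[0,T]$. The dam changes status only finitely often in $[0,T]$, and $V-U$ cannot increase while the dam runs. So the dam is stalled just before $t$, and $X_i(t^-)=0$ for some $i$. By (\ref{eq_level}), either $U(t)=x_i+A_i(0,t)$, or $U(t)-U(s)=K_i+A_i(s,t)$ for some $s<t$. Here $A_i(s,t)$ counts the arrivals in the open interval.

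Since $V$ is continuous, its admissibility bounds also hold with open intervals. In the first case we get $V(t)\leq U(t)$. In the second we get $V(t)-U(t)\leq V(s)-U(s)$. Both contradict the choice of $t$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem_stat}}\label{app_stat}

Let $U^x(t)$ be the energy used by time $t$ by the $y$-dam started from $x$. If $\|x-x'\|_\infty\leq\delta$, then $(U^x-\delta)^+$ is the integral of an $x'$-admissible rate that is at most $1/y$. Lemma~\ref{lem_greedy} and symmetry give
\begin{align}\label{eq_lip}
|U^x(t)-U^{x'}(t)|\leq\|x-x'\|_\infty.
\end{align}
By (\ref{eq_level}), $X(t)$ is then continuous in $x$ for every arrival sequence. The dam is therefore a Feller process with right-continuous paths on the compact space $\mathcal{X}$. By the Krylov--Bogolyubov theorem \cite{daprato}, every such process has an invariant probability distribution.

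If $x\sim\nu_y$, then $\E U^x(T)=T(1-q(y))/y$. Lemma~\ref{lem_greedy} and (\ref{eq_lip}) give $U^x\leq U^K\leq U^x+K_{\max}$. This proves (\ref{eq_stat}), and also shows that $q(y)$ does not depend on the choice of $\nu_y$.

Let $z<y$. The rate $(1-I_z)/y$ is admissible and at most $1/y$. The rate $(1-I_y)/y$ is admissible and at most $1/z$. Applying Lemma~\ref{lem_greedy} to each, and letting $T\to\infty$ in (\ref{eq_stat}), we obtain
\begin{align}
1-q(z)\leq1-q(y),\qquad\frac{1-q(y)}{y}\leq\frac{1-q(z)}{z}.
\end{align}
Hence $0\leq q(z)-q(y)\leq1-z/y$, so $q$ is nonincreasing and locally Lipschitz.

After a time $yK_{\max}$ without arrivals, the dam is stalled. Thus $q(y)\geq e^{-\lambda yK_{\max}}>0$. This bound also gives $q(0^+)=1$. \hfill$\blacksquare$

\end{document}
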